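# Sharp Sample Complexity of the Thresholded Backward Mapping for Sparsely-changing Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Fattahi and Gómez estimate a sparsely-changing Gaussian Markov random field (GMRF) by solving an $\ell_0$ problem centered at the inverse of a soft-thresholded sample covariance matrix. Their guarantee asks for $N\gtrsim s^{2/(1-q)}\log d$ samples per time, where $s$ bounds the $\ell_q$ mass of the rows of the covariance matrices. We prove that this condition is sharp for every $q\in[0,1)$, even when the degree, the condition number, the number of changes per step and the signal strength are constants. On such models, the estimator with its prescribed threshold needs $\Theta(d^2\log d)$ samples per time in the worst case. The condition on the horizon in their one-sample-per-time guarantee is also sharp. The cause is that sparse changes can force an eigenvalue of the thresholded matrix across zero. If the eigenvalues near zero are discarded before inversion, the same $\ell_0$ problem recovers every such model from $O(\log(dT))$ samples per time, with no sparsity assumption on the covariance.

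## 1 Introduction

A GMRF is simple when its *precision* matrix is sparse. Yet a popular family of fast estimators begins by sparsifying the *covariance* matrix. These estimators soft-threshold the sample covariance, invert the result, and look for a structured matrix near this *approximate backward mapping* [18, 17, 7, 8]. Fattahi and Gómez [7] showed that, for time-varying GMRFs, the last step can be carried out exactly with $\ell_0$ penalties and at very large scale.

The guarantees for these methods assume that the covariance is weakly sparse. There are good reasons to suspect that this assumption is an artifact of the proofs. It serves only to bound an operator norm, whereas the conclusions are entrywise. Moreover, the linear programming estimator CLIME has entrywise error $O(\sqrt{\log d/N})$ on every well-conditioned model of bounded degree [3].

We show that the assumption is needed at exactly the strength stated in [7]. We also locate the step of the method that is responsible, and repair it.

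**Notations.** For a matrix $A$, we write $\|A\|_{\max}$, $\|A\|_\infty$, $\|A\|_2$ and $\|A\|_F$ for its largest absolute entry, largest absolute row sum, spectral norm and Frobenius norm. The operator $\mathrm{ST}_\nu$ keeps the diagonal and replaces each off-diagonal entry $x$ by $\mathrm{sign}(x)(|x|-\nu)_+$. We set $0^0=0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and may change between occurrences. Define $\chi:\mathbb Z_3\to\mathbb R$ by $\chi(0)=2/3$ and $\chi(\pm1)=-1/3$. The matrix $[\chi(b-b')]=I-\frac13\mathbf 1\mathbf 1^\top$ is an orthogonal projector.

The proofs are collected in the appendix.

### 1.1 Warm-up: Thresholding Can Create a Zero Eigenvalue

The numbers $2a,-a,-a$ sum to zero. After soft-thresholding at a level $\nu\le a$, they sum to $\nu$. The next example accumulates many such errors.

**Example 1.** Let $n=3^{k+1}$. Index the rows of $F$ by $(y,b')\in\mathbb Z_3^k\times\mathbb Z_3$ and its columns by $(x,b)$, and give it the entries $3a\,\chi(b'-b-\langle x,y\rangle)$. In every row and column, one third of the entries equal $2a$ and the rest equal $-a$. A direct computation gives $\|F\|_2=a\sqrt{3n}$. For $g\in[0,1]$, let

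$$\Sigma(g)=\begin{pmatrix}I&gF^\top\\ gF&I\end{pmatrix}.$$

The vector $(\mathbf 1,-\mathbf 1)$ is an eigenvector of $\mathrm{ST}_\nu(\Sigma(g))$, with eigenvalue

$$1-\tfrac n3\big[(2ga-\nu)_+-2(ga-\nu)_+\big].$$

Take $n=729$ and $a=\nu=0.005$. The spectrum of $\Sigma(g)$ stays within $[0.76,1.24]$, but this eigenvalue moves from $1$ to $-0.215$. The backward mapping therefore has a pole at $g\approx0.91$.

## 2 Main Result

At each time $t=0,\dots,T$, we observe $N$ samples from $\mathcal N(0,\Sigma_t)$ on $\mathbb R^d$. All samples are independent. Let $\Theta_t=\Sigma_t^{-1}$, let $\widehat\Sigma_t$ be the sample covariance, and let $S_t=\mathrm{ST}_\nu(\widehat\Sigma_t)$. For $\gamma\in(0,1)$, the estimator of [7] is an optimal solution $\{\widehat\Theta_t\}$ of

$$\min_{\{Z_t\}}\ (1-\gamma)\sum_{t=0}^T\|Z_t\|_0+\gamma\sum_{t=1}^T\|Z_t-Z_{t-1}\|_0\quad\text{s.t.}\quad\|Z_t-S_t^{-1}\|_{\max}\le\lambda_t\ \ \forall t.\tag{1}$$

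Here $Z_t$ is symmetric, and $\|\cdot\|_0$ counts nonzero upper-triangular entries. We write

$$\mathcal E(\nu)=\max_t\|S_t^{-1}-\Theta_t\|_{\max},\qquad \nu_N=8\sqrt{\log d/N},$$

with $\mathcal E(\nu)=\infty$ if some $S_t$ is singular. Our lower bounds hold on the following small class of models.

**Definition 1.** A precision matrix is *regular* if its graph has maximum degree at most $22$, its eigenvalues lie in $[1/14,14]$, and its inverse has unit diagonal. A sequence $\{\Theta_t\}$ of regular matrices is *$\beta$-regular* if consecutive matrices differ in at most $332$ entries, and all nonzero entries of $\Theta_t$ and $\Theta_t-\Theta_{t-1}$ have magnitude at least $\beta$.

A regular matrix has $\|\Theta\|_\infty\le14\sqrt{23}<70$, so it satisfies the bounded norm assumption of [7] with absolute constants. The other assumption of [7] is weak sparsity: for some $q\in[0,1)$,

$$\max_{t,i}\sum_j|\Sigma_{t;ij}|^q\le s.\tag{2}$$

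Let $\beta$ be fixed and $T$ polynomial in $d$. Theorem 3 of [7] then says that (1), with suitable $\nu,\lambda_t\asymp\sqrt{\log d/N}$, recovers all supports and has entrywise error $O(\sqrt{\log d/N})$ with high probability, provided that

$$N\gtrsim s^{2/(1-q)}\log d.\tag{3}$$

The threshold prescribed in its proof is at least $\nu_N$.

**Theorem 1 (Sharpness of the sample complexity).** *Let $q\in[0,1)$ and $C\le s\le d^{1-q}$. There is a $c$-regular sequence satisfying (2), with $T\le Cs^{1/(1-q)}\log d$, that has the following property. For every $N\ge C\log d$, with probability at least $1-d^{-2}$, the statements below hold simultaneously for all*

$$\nu\ge\max\{\nu_N,\ Cs^{-1/(1-q)}\}.\tag{4}$$

- *(Backward mapping) We have $\mathcal E(\nu)\ge c$.*
- *(Sparsistency and estimation error) Suppose that all $S_t$ are invertible. For every $\gamma\in(0,1)$ and all $\lambda_0,\dots,\lambda_T\ge0$, every optimal solution of (1) has $\mathrm{supp}(\widehat\Theta_t)\ne\mathrm{supp}(\Theta_t)$ for some $t$, and $\max_t\|\widehat\Theta_t-\Theta_t\|_{\max}\ge c$.*

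*If $d\ge Cs^{2/(1-q)}\log d$, the same conclusions also hold for a static model, with $T=0$.*

When $N\le cs^{2/(1-q)}\log d$, condition (4) reduces to $\nu\ge\nu_N$. Hence (3) can be improved by at most a constant factor. This remains true if $\nu\ge\nu_N$, $\gamma$ and the $\lambda_t$ are tuned with knowledge of both the data and the truth.

The constant $8$ in $\nu_N$ is immaterial. Multiplying all covariances by a fixed $\sigma\in(0,1)$ multiplies the range (4) by $\sigma$, and preserves the graphs, the condition numbers and (2).

Every model satisfies (2) with $q=0$ and $s=d$, so larger values of $s$ add no difficulty. With the prescribed threshold, the worst-case sample complexity of (1) on regular sequences is therefore

$$\Theta\big(\min\{s^{2/(1-q)},\,d^2\}\log d\big).$$

Without a weak sparsity assumption it is $\Theta(d^2\log d)$, although each precision matrix has only $O(d)$ nonzero entries.

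**Example 1 (continued).** The example falls short of Theorem 1 in two ways. First, its precision matrix is dense. Section 4 realizes a similar cross-covariance inside a regular model of size $O(n)$. Second, its pole occurs at a single value of $g$, and a noisy sequence with jumps of constant size might step over it. Section 5 shows that sparse jumps cannot do so.

## 3 Related Works

**Thresholded backward mappings.** The mapping $\mathrm{ST}_\nu(\widehat\Sigma)^{-1}$ is due to Yang, Lozano and Ravikumar [18], who built on covariance thresholding [2, 15]. It was later used for differential networks [17], in [7], and in the solution path method of [8]. These works give sufficient conditions. We know of no earlier lower bound for the mapping in the entrywise norm, or for support recovery based on it.

**Minimax bounds.** The quantity $s(\log d/N)^{(1-q)/2}$ behind (3) is the minimax rate for weakly sparse covariance matrices in the spectral norm, as shown by Cai and Zhou [4]. No minimax argument can give Theorem 1, since CLIME [3] succeeds on all our instances. Our results are closer in kind to the algorithm-specific counterexamples of Meinshausen [13] for the graphical lasso and of Bento and Montanari [1] for Ising models.

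**Spectral effects of thresholding.** The closest precursor of our construction is the work of Guillot and Rajaratnam [10]. They showed that soft-thresholding at any level can destroy positive definiteness, reaching small levels by rescaling a fixed matrix. Kumar et al. [12] construct covariance matrices whose leading eigenvector is changed by thresholding. Such spectral effects do not by themselves make the inverse inaccurate entrywise: the error bound of Lemma 5 below also applies to indefinite matrices.

We borrow the sparse factorization of the Fourier transform [9], the Schur complement test for positive definiteness [11], and the polynomial approximation of inverses of sparse matrices [6].

## 4 On Gaussian Chains and the Fourier Transform

Fix $q$, and let $L=\lceil2/(1-q)\rceil$ and $R=3^{2L-1}$. For an integer $J\ge1$, put

$$M=2LJ,\qquad k=M-2J,\qquad n=n_J=3^{J+k+1}=3R^J.$$

The *$J$-th chain* has disjoint layers $V_0,\dots,V_M$. Each layer is a copy of $\mathbb Z_3^j\times\mathbb Z_3^k\times\mathbb Z_3$ for some $j$, with elements written $(z,x,b)$. The layer $V_0$ has $j=J$. Stage $l\in\{1,\dots,M\}$ is a matrix $U_l:\mathbb R^{V_{l-1}}\to\mathbb R^{V_l}$ of one of three types.

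- **Merge**, for $l=L,2L,\dots,JL$. The stage lowers $j$ by one. It has entry $1$ between $(z,x,b)$ and the vertex obtained by deleting the last digit of $z$.
- **Split**, for $l=JL+1,(J+1)L+1,\dots,(2J-1)L+1$. The stage raises $j$ by one and is the transpose of a merge.
- **Fourier**, for the remaining $k$ values of $l$. The $i$-th such stage keeps $j$. It has entry $\chi(b'-b-x_iy_i)$ between $(z,x,b)\in V_{l-1}$ and $(z,y,b')\in V_l$ whenever $x$ and $y$ agree outside coordinate $i$.

All other entries are zero. Both end layers have $n$ vertices. The merges and splits make the middle layers thin, so the total number of vertices satisfies

$$m_J\le2Ln\sum_{i\ge0}3^{-i}=3Ln.$$

Let $A_l=\alpha_lU_l$ with $\alpha_l\in\{1/3,1/2\}$, and put $a=\frac13\prod_l\alpha_l$. If $u$ of the weights equal $1/2$, then $na=3^{-J}(3/2)^u$. This is below $1$ at $u=0$ and at least $(27/16)^J$ at $u=M$. For all $J\ge J_0(q)$, we can therefore fix the weights so that

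$$6R\le na\le9R.\tag{5}$$

The chain is the Gaussian vector $(Y_0,\dots,Y_M)$ defined by

$$Y_0\sim\mathcal N(0,I),\qquad Y_l=A_lY_{l-1}+\xi_l,\qquad \xi_l\sim\mathcal N(0,I-A_lA_l^\top),\tag{6}$$

where $Y_0,\xi_1,\dots,\xi_M$ are independent.

Each $A_l$ is a direct sum of blocks of size $1\times3$, $3\times1$ or $9\times9$, which we call *gates*. Number the gates $1,\dots,H$ in order of their stages. There are two ways to interpolate between white noise and the full chain:

- $\Theta^{(h)}$ is the precision matrix of (6) when all gates after the $h$-th are set to zero;
- $\Theta[g]$ is the precision matrix of (6) when all gates are multiplied by $g\in[0,1]$.

**Proposition 1.** *The matrices $\Theta^{(h)}$ and $\Theta[g]$ are regular, and their inverses satisfy (2) with $s=C_1n^{1-q}$, where $C_1$ depends only on $q$. Moreover:*

1. *$\Theta^{(0)}=I$, the entries of $\Theta^{(h)}$ lie in $\frac16\mathbb Z$, and $\Theta^{(h)}-\Theta^{(h-1)}$ has at most $18^2$ nonzero entries.*
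2. *The inverses of $\Theta^{(h-1)}$ and $\Theta^{(h)}$ agree after deleting at most nine rows and the corresponding columns.*
3. *The entries of $\Theta[g]$ are smooth in $g$, and their first two derivatives are bounded by an absolute constant.*

The $J$-th chain is designed for the thresholds in the interval

$$\mathcal I_J=[6/n_J,\ 6R/n_J].$$

The intervals with $J\ge J_0$ cover $(0,\bar\nu]$, where $\bar\nu=6R/n_{J_0}$. For $\nu\in\mathcal I_J$, we have

$$\nu\le a,\qquad m_J\,\nu\le K:=18LR.\tag{7}$$

**Proposition 2.** *Let $\Sigma$ be the covariance of the full $J$-th chain, and let $\nu\in\mathcal I_J$. Let $\widehat\Sigma$ be a symmetric matrix such that the average of $|\widehat\Sigma_{ij}-\Sigma_{ij}|$ over $i,j\in V_0\cup V_M$ is at most $\nu/12$. Then $\mathrm{ST}_\nu(\widehat\Sigma)$ is not positive definite.*

## 5 Lower Bounds for Time-varying GMRFs

### 5.1 Sparsely-changing GMRFs

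Call $S$ *$\varepsilon$-accurate* for $\Theta$ if $S$ is invertible and $\|S^{-1}-\Theta\|_{\max}\le\varepsilon$. The next proposition says that, when the model changes a few variables at a time, positive definiteness can only be lost at the price of an inaccurate inverse. It requires no control of the sampling noise at intermediate times.

**Proposition 3 (Crossing zero).** *Let $\Theta^{(0)},\dots,\Theta^{(H)}$ be any regular matrices with property 2 of Proposition 1. Fix $\nu\ge0$, and let $S^{(0)},\dots,S^{(H)}$ be the thresholded sample covariances of independent samples of size $N$ from these models. Put $\pi_h=\mathbb P(S^{(h)}\succ0)$. Then*

$$\mathbb P\big(S^{(h)}\text{ is }\tfrac1{200}\text{-accurate for }\Theta^{(h)}\text{ for all }h\big)\le e^{-(\pi_0-\pi_H)}.$$

The instance of Theorem 1 repeatedly switches the gates of each chain on and off, one at a time. Propositions 2 and 3 then force a constant error.

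When $N$ exceeds $d$, the sample covariance is invertible, and thresholds below $\nu_N$ become reasonable. In the worst case, none of them improves on not thresholding at all.

**Theorem 2 (Arbitrary thresholds).** *There are absolute constants $c,C$ such that, for $d\ge C$, some $c$-regular sequence with $T\le Cd\log d$ has the following property. If $Cd\le N\le d^2$, then with probability at least $1-d^{-2}$,*

$$\inf_{\nu\ge C/\sqrt N}\mathcal E(\nu)\ge c,\qquad\quad \frac{cd}{N}\le\inf_{\nu\ge0}\mathcal E(\nu)\le\mathcal E(0)\le C\Big(\frac dN+\sqrt{\frac{\log d}N}\Big).$$

Thus, for $Cd\le N\le d^2/\log d$, the optimally tuned mapping has error of exact order $d/N$ on this instance.

### 5.2 Sparsely-and-smoothly-changing GMRFs

Now suppose that we observe one sample $X_t\sim\mathcal N(0,\Theta(t/T)^{-1})$ per time, and form

$$\widehat\Sigma^w_t=\sum_u\omega_uX_{t+u}X_{t+u}^\top.$$

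The weights $\omega_u$ are nonnegative, normalized to sum to one, and zero for $|u|>T/10$. In this subsection, $N$ denotes the effective sample size

$$N=\Big(\sum_u|\omega_u-\omega_{u-1}|\Big)^{-1}.$$

Standard one-sided or two-sided kernels, including the truncated Gaussian, have $N\asymp T^{2/3}$ at the bandwidth $T^{-1/3}$ used in [7]. Theorem 4 of [7] takes $\nu,\lambda_t\asymp\sqrt{\log d}/T^{1/3}$ and gives an entrywise error of the same order, provided that

$$T\gtrsim s^{3/(1-q)}(\log d)^{3/2}.\tag{8}$$

**Theorem 3 (Sharpness of the horizon).** *Let $q\in[0,1)$ and $C\le s\le d^{1-q}$. There is a smooth path $\Theta(x)$, $x\in[0,1]$, of regular matrices satisfying (2), with first and second derivatives bounded entrywise by an absolute constant, that has the following property. If $N\ge C\log d$ and $T\le d^4$, then with probability at least $1-d^{-1/20}$, every $\nu$ satisfying (4) has*

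$$\max_{T/10\le t\le9T/10}\big\|\mathrm{ST}_\nu(\widehat\Sigma^w_t)^{-1}-\Theta(t/T)\big\|_{\max}\ge c.$$

Take $N\asymp T^{2/3}$ and $(\log d)^{3/2}\lesssim T\le cs^{3/(1-q)}(\log d)^{3/2}$. For every $\nu\ge\nu_N$, each feasible point of (1) then has error at least $c-\max_t\lambda_t$. So (8) is sharp for the entrywise error bound. That bound does not use a minimum signal strength, and the path in Theorem 3 does not have one.

## 6 Truncated Inversion

The lower bounds come from eigenvalues near zero, which suggests discarding them. For a symmetric $S=\sum_i\sigma_iv_iv_i^\top$ with orthonormal $v_i$, and a cutoff $\eta>0$, define

$$S^\dagger=\sum_{|\sigma_i|\ge\eta}\sigma_i^{-1}v_iv_i^\top.$$

Large negative eigenvalues are kept. Computing $S^\dagger$ takes one eigendecomposition in place of one inversion.

**Theorem 4 (Recovery without weak sparsity).** *Suppose that every $\Theta_t$ has maximum degree at most $\Delta\ge1$ and eigenvalues in $[1/\kappa,\kappa]$. Let*

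$$\nu=8\kappa\sqrt{\frac{\log(d(T+1))}{N}},\qquad\eta=\frac1{2\kappa\sqrt{\Delta+1}},\qquad\theta=\min\Big\{1,\frac{2}{\kappa^2\log(\Delta+1)}\Big\},$$

*and assume that $\nu\le1$. With probability at least $1-2d^{-6}$, the following hold for some $C_2=C_2(\Delta,\kappa)$.*

- *(Estimation error) We have $\max_t\|S_t^\dagger-\Theta_t\|_{\max}<C_2\nu^\theta$.*
- *(Sparsistency) Suppose that all nonzero entries of $\Theta_t$ and $\Theta_t-\Theta_{t-1}$ have magnitude at least $\beta$, and that $N\ge C(\Delta,\kappa,\beta)\log(d(T+1))$. Replace $S_t^{-1}$ by $S_t^\dagger$ in (1), and set $\lambda_t=C_2\nu^\theta$. Then every optimal solution recovers the supports of all $\Theta_t$ and all $\Theta_t-\Theta_{t-1}$.*

On regular sequences with polynomial horizon, this change lowers the sample complexity of (1) from $\Theta(d^2\log d)$ to $O(\log d)$. The shortest path algorithm of [7] applies without modification.

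## 7 Conclusion

Both sample size conditions of [7] are sharp for their estimator, even on well-conditioned GMRFs of bounded degree. The obstruction lies in the inversion step. Truncating the inverse removes it and leaves the $\ell_0$ formulation intact.

The results have some limits. Our constants are large and have not been optimized. The time-varying lower bounds use one threshold for all times, as [7] prescribes for equal sample sizes. Thresholds chosen separately at each time are covered only by the static part of Theorem 1. We do not treat thresholds of smaller order than $\sqrt{\log d/N}$ when $N\lesssim d$, and we do not claim that the exponent $\theta$ is optimal.

## References

[1] J. Bento and A. Montanari. Which graphical models are difficult to learn? *NeurIPS*, 2009.

[2] P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36, 2008.

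[3] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 106, 2011.

[4] T. Cai and H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40, 2012.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

[7] S. Fattahi and A. Gómez. Scalable inference of sparsely-changing Markov random fields with strong statistical guarantees. arXiv:2102.03585, 2021.

[8] S. Fattahi and A. Gómez. Solution path of time-varying Markov random fields with discrete regularization. arXiv:2307.13750, 2023.

[9] I. J. Good. The interaction algorithm and practical Fourier analysis. *JRSS B*, 20, 1958.

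[10] D. Guillot and B. Rajaratnam. Functions preserving positive definiteness for sparse matrices. *Transactions of the AMS*, 367, 2015.

[11] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

[12] S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.

[13] N. Meinshausen. A note on the Lasso for Gaussian graphical model selection. *Statistics & Probability Letters*, 78, 2008.

[14] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] A. J. Rothman, E. Levina and J. Zhu. Generalized thresholding of large covariance matrices. *JASA*, 104, 2009.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[17] B. Wang, A. Sekhon and Y. Qi. Fast and scalable learning of sparse changes in high-dimensional Gaussian graphical model structure. *AISTATS*, 2018.

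[18] E. Yang, A. C. Lozano and P. Ravikumar. Elementary estimators for graphical models. *NeurIPS*, 2014.

## Appendix A. Proofs

We use the following form of a standard concentration bound.

**Lemma 1.** *Let $X_u$ be independent centered Gaussian vectors with unit variances, and let $w_u\in[0,1/N]$ sum to one. Put $Z=\sum_uw_u(X_uX_u^\top-\mathbb EX_uX_u^\top)$. For $\varepsilon\in[0,1]$, the average of $|Z_{ij}|$ over any fixed nonempty set of pairs exceeds $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/8}$.*

*Proof.* A product of two standard Gaussians with correlation $r$ has the law of $\frac{1+r}2g_1^2-\frac{1-r}2g_2^2$, with $g_1,g_2$ independent standard Gaussians. Also $\log\mathbb Ee^{x(g_1^2-1)}\le2x^2$ for $|x|\le1/4$. Since $\sum_u w_u^2\le1/N$, we get $\mathbb Ee^{\tau|Z_{ij}|}\le2e^{2\tau^2/N}$ for $0\le\tau\le N/4$. By convexity, the same bound holds for the average. Apply Markov's inequality with $\tau=N\varepsilon/4$. $\square$

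In particular, if $\nu_N\le1$, then $\|Z\|_{\max}\le\nu_N$ with probability at least $1-2d^{-6}$.

If $\|\widehat\Sigma-\Sigma\|_{\max}\le\nu$, each off-diagonal entry of $S=\mathrm{ST}_\nu(\widehat\Sigma)$ lies between $0$ and $\Sigma_{ij}$. Hence $S$ inherits any block diagonal structure of $\Sigma$, and

$$\|S-\Sigma\|_{\max}\le2\nu,\qquad|S_{ij}-\Sigma_{ij}|\le|\Sigma_{ij}|\quad(i\ne j).\tag{9}$$

### A.1 Proof of Proposition 1

*Gates.* Let $U$ be an unweighted Fourier gate, with columns indexed by $(x,b)\in\mathbb Z_3^2$. Since $[\chi(b-b')]$ is a projector and $\chi$ sums to zero,

$$(U^\top U)_{(x,b),(x',b')}=\sum_{y\in\mathbb Z_3}\chi\big(b-b'+(x-x')y\big)=3\cdot\mathbf 1\{x=x'\}\,\chi(b-b').$$

The same formula holds for $UU^\top$. So all nonzero singular values of $U$ equal $\sqrt3$. This is also true of merges and splits.

A weighted gate $A=g\alpha U$, with $g\in[0,1]$, therefore has all its nonzero singular values equal to $r=\sqrt3g\alpha\le\sqrt3/2$. Thus (6) is well defined, and $\mathrm{Cov}(Y_l)=I$ by induction.

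*Precision matrix.* We have $(I-AA^\top)^{-1}=I+AA^\top/(1-r^2)$ and $(I-AA^\top)^{-1}A=A/(1-r^2)$. Expanding the density of (6) gives

$$\Theta=I+\sum_{\text{gates }A}\frac1{1-r^2}\begin{pmatrix}A^\top A&-A^\top\\-A&AA^\top\end{pmatrix},\tag{10}$$

where each summand acts on the inputs and outputs of its gate.

The eigenvalues of a summand lie in $\{0,\frac r{1-r},-\frac r{1+r}\}$, and each vertex belongs to at most two gates. Using $r\le\sqrt3/2$, the spectrum of $\Theta$ lies in $[7-4\sqrt3,\,7+4\sqrt3]\subset[1/14,14]$. A gate gives a vertex at most nine neighbors in the adjacent layer and two in its own. So the degree is at most $22$, and $\Theta$ is regular.

The matrices $U^\top U$, $UU^\top$ and $3U$ have integer entries. The pair $\big(\frac{\alpha^2}{1-3\alpha^2},\frac{\alpha}{1-3\alpha^2}\big)$ equals $(1,2)$ or $(\frac16,\frac12)$. Properties 1 and 3 now follow from (10).

In both $\Theta^{(h-1)}$ and $\Theta^{(h)}$, the outputs of gate $h$ feed only gates that are set to zero. Switching on gate $h$ therefore leaves the joint law of all other variables unchanged. This is property 2.

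*Weak sparsity.* The covariance of $\Theta^{(h)}$ is the direct sum of an identity matrix and a principal submatrix of the full covariance. The covariance of $\Theta[g]$ is obtained from the full one by multiplying entries by powers of $g$. It suffices to treat the full chain, in which

$$\mathrm{Cov}(Y_{l'},Y_l)=A_{l'}\cdots A_{l+1}\qquad(l<l').$$

Merges and splits act only on $z$, and Fourier stages act only on $(x,b)$. So $U_{l'}\cdots U_{l+1}$ is a tensor product of two factors.

The first factor is a $0/1$ matrix, because all merges precede all splits. For the second, let $Q$ be the set of coordinates treated by the Fourier stages in $(l,l']$. By the projector property, its entry is $\chi(b'-b-\sum_{i\in Q}x_iy_i)$ if $x$ and $y$ agree outside $Q$, and zero otherwise. If $Q$ is empty, the second factor is the identity instead. In particular,

$$\mathrm{Cov}(Y_M,Y_0)_{(z',y,b'),(z,x,b)}=3a\,\chi(b'-b-\langle x,y\rangle).\tag{11}$$

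Thus the entries of $U_{l'}\cdots U_{l+1}$ have magnitude at most one. Each column has at most $3^{1+w}$ nonzero entries, where $w$ counts the stages in $(l,l']$ that are not merges.

Put $\mu_i=\alpha_i^q$ for merges and $\mu_i=3\alpha_i^q$ for other stages. The sum of the $q$-th powers of the absolute entries in a column of $\mathrm{Cov}(Y_{l'},Y_l)$ is then at most $3\prod_{l<i\le l'}\mu_i$. By (5),

$$\prod_{i=1}^M\mu_i=\tfrac n3(3a)^q\le9Rn^{1-q}.$$

Any $p$ consecutive stages contain at most $p/L+1$ merges. The product of $\mu_i$ over them is therefore at least $3^{(1-q)p-p/L-1}\ge3^{p/L-1}$. Applying this to the first $l$ and the last $M-l'$ stages gives

$$\prod_{l<i\le l'}\mu_i\le81R\,n^{1-q}\,3^{-(l+M-l')/L}.$$

Summing over $l'$ bounds the contribution of later layers by $Cn^{1-q}$. Earlier layers are handled in the same way, with rows in place of columns and splits in place of merges. A vertex's own layer contributes $1$. $\square$

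### A.2 Proof of Proposition 2

By (11), one third of the entries of $\Sigma_{V_MV_0}$ equal $2a$ and the rest equal $-a$. Since $\nu\le a$, their average after thresholding is $\frac13(2a-\nu)+\frac23(\nu-a)=\nu/3$. The diagonal blocks of $\Sigma$ on $V_0$ and $V_M$ are identities.

Let $v=\mathbf 1_{V_0}-\mathbf 1_{V_M}$. Soft-thresholding is $1$-Lipschitz in each entry, so

$$v^\top\mathrm{ST}_\nu(\widehat\Sigma)v\le2n-\tfrac23n^2\nu+4n^2\cdot\tfrac\nu{12}=2n-\tfrac13n^2\nu\le0,$$

where the last step uses $n\nu\ge6$. $\square$

### A.3 Proof of Proposition 3

Fix $h\ge1$. Let $B$, with $|B|\le9$, be the set of deleted indices in property 2. Let $p_h$ be the probability that $S=S^{(h)}$ is not $\frac1{200}$-accurate.

Thresholding acts entrywise, so $S_{B^cB^c}$ has the same law as $S^{(h-1)}_{B^cB^c}$. It is therefore positive definite with probability at least $\pi_{h-1}$.

Suppose that $S_{B^cB^c}\succ0$ and that $S$ is accurate. The Schur complement of $S_{B^cB^c}$ in $S$ is the inverse of $(S^{-1})_{BB}$, and

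$$(S^{-1})_{BB}\succeq\big(\tfrac1{14}-\tfrac9{200}\big)I\succ0.$$

Hence $S\succ0$. This proves that $\pi_h\ge\pi_{h-1}-p_h$.

Summing over $h$ gives $\sum_hp_h\ge\pi_0-\pi_H$. By independence, all matrices are accurate with probability at most $\prod_h(1-p_h)\le e^{-(\pi_0-\pi_H)}$. $\square$

### A.4 Proof of Theorem 1

We need two lemmas. The first makes Proposition 3 uniform in $\nu$.

**Lemma 2.** *In the setting of Proposition 3, let the matrices have dimension at most $d$, where $d\ge800$. Suppose that $\pi_0-\pi_H\ge1/2$ for all $\nu$ in a closed interval $\mathcal I\subset[0,1]$. Repeat the whole experiment $\lceil14\log d\rceil$ times independently. With probability at least $1-2d^{-3}$, for every $\nu\in\mathcal I$, one of the thresholded matrices is not $\frac1{400}$-accurate.*

*Proof.* Take a grid in $\mathcal I$ with spacing at most $d^{-4}$ and at most $2d^4$ points. By Proposition 3, all matrices are $\frac1{200}$-accurate at a given grid point with probability at most $d^{-7}$. With probability at least $1-2d^{-3}$, this happens at no grid point.

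Suppose that a matrix $S$ is $\frac1{400}$-accurate at $\nu$. Then $\|S^{-1}\|_2\le14+d/400\le d$. Moving $\nu$ to the nearest grid point changes $S$ by at most $d^{-3}$ in spectral norm. So $S$ remains invertible, and its inverse changes by at most $2/d\le\frac1{400}$. If all matrices were $\frac1{400}$-accurate at $\nu$, they would thus all be $\frac1{200}$-accurate at a grid point. $\square$

The second lemma shows that an inaccurate inverse must contain a false edge of constant size.

**Lemma 3.** *There are $\beta_0,\nu_0>0$, depending only on $K$, with the following property. Let $0<\nu\le\nu_0$, and let $\Theta$ be regular of dimension $m\le K/\nu$. Let $S$ be invertible, with $\|S-\Theta^{-1}\|_{\max}\le2\nu$. If $|(S^{-1})_{ij}|\le\beta_0$ whenever $\Theta_{ij}=0$, then $S$ is $\frac1{400}$-accurate.*

*Proof.* Let $E=S-\Theta^{-1}$, $G=S^{-1}$ and $\varepsilon=\|G-\Theta\|_{\max}$. The resolvent identity gives

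$$G-\Theta=-\Theta E\Theta+\Theta EGE\Theta.$$

Since $\Theta$ has at most $23m$ nonzero entries,

$$\|EGE\|_{\max}\le4\nu^2\sum_{i,j}|G_{ij}|\le4\nu^2\big(m^2\beta_0+23m(14+\varepsilon)\big).$$

Using $\|\Theta\|_\infty\le70$ and $m\nu\le K$, we obtain

$$\varepsilon\le70^2\big(2\nu+4K^2\beta_0+92K\nu(14+\varepsilon)\big).$$

For small enough $\beta_0$ and $\nu_0$, this forces $\varepsilon\le1/400$. $\square$

*Constants.* Enlarge $J_0$ so that $\bar\nu\le\min\{\nu_0,1\}$ and $n_{J_0}\ge7K^2$. Put

$$\rho=\min\{\beta_0/5,\ \bar\nu/2,\ 1/400\}.$$

Let $J_1$ be the largest $J$ with $C_1n_J^{1-q}\le s$ and $6Ln_J+4\le d$. Since $C\le s\le d^{1-q}$, we have $J_1\ge J_0$ and $n_{J_1}\asymp s^{1/(1-q)}$.

Taking $C$ large also ensures that $d$ is large, that $\nu_N\le\rho$, and that (4) implies $\nu\ge6/n_{J_1}$. Every $\nu\le\bar\nu$ satisfying (4) then lies in $\mathcal I_J$ for some $J_0\le J\le J_1$.

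*The instance.* For each $J=J_0,\dots,J_1$ in turn, place the $J$-th chain on the first $m_J$ coordinates and run the cycle

$$\Theta^{(0)},\Theta^{(1)},\dots,\Theta^{(H)},\Theta^{(H-1)},\dots,\Theta^{(0)}$$

$\lceil14\log d\rceil$ times.

The last four coordinates form two pairs, called *markers*. One marker is active at even times and the other at odd times. An active marker has unit variances and correlation $\rho$, and is independent of the other variables. All remaining coordinates, including the inactive marker, are independent standard Gaussians.

By Proposition 1, this sequence is $\rho^2$-regular and satisfies (2). Its horizon satisfies $T\le Cn_{J_1}\log d<d^2$.

*A good event.* By Lemma 1, with probability at least $1-2d^{-4}$,

$$\|\widehat\Sigma_t-\Sigma_t\|_{\max}\le\nu_N\quad\text{for all }t.\tag{12}$$

Fix $J$, and consider the first $m_J$ coordinates during the ascending halves of its cycles. Let $\nu\in\mathcal I_J\cap[\nu_N,\infty)$. Lemma 1 gives $\pi_0\ge1-2d^{-6}\ge3/4$. Proposition 2 and Lemma 1 give

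$$\pi_H\le2e^{-N\nu^2/1152}\le\tfrac14\qquad\text{whenever }\nu\in\mathcal I_J\text{ and }\nu\sqrt N\ge50.\tag{13}$$

Here $\nu\sqrt N\ge8\sqrt{\log d}\ge50$, so Lemma 2 applies. There are at most $\log d$ values of $J$. With probability at least $1-d^{-2}$, both (12) and the conclusion of Lemma 2 for every $J$ hold. We work on this event, and fix any $\nu$ satisfying (4) for which all $S_t$ are invertible.

*Backward mapping.* By (12), $S_t$ has the block structure of $\Sigma_t$. Write $G_t=S_t^{-1}$, and let $e$ be the off-diagonal position of the marker that is active at time $t$. The block of $S_t$ on this marker has diagonal entries at least $0.9$ and off-diagonal entry in $[0,\rho]$. Hence $|G_{t;e}|\le2\rho$. There are two cases.

- **(a)** If $\nu>\bar\nu\ge2\rho$, the marker is thresholded away. Then $G_{t;e}=0$, while $|\Theta_{t;e}|\ge\rho$.
- **(b)** If $\nu\le\bar\nu$, choose $J$ with $\nu\in\mathcal I_J$. At some time $t$, the block of the $J$-th chain is not $\frac1{400}$-accurate. By (7), (9) and Lemma 3, there are $i,j$ with $\Theta_{t;ij}=0$ and $|G_{t;ij}|>\beta_0\ge5\rho$.

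In both cases $\mathcal E(\nu)\ge\rho$.

*The estimator.* Suppose that an optimal solution of (1) either has the correct support at all times, or has entrywise error below $\rho/2$ at all times. We show that each alternative is impossible.

Let $e$ be active at time $t$, and let $t'$ be any adjacent time. Under either alternative,

$$|\widehat\Theta_{t';e}|<\min\{\rho/2,\ |\widehat\Theta_{t;e}|\}.$$

Replacing $\widehat\Theta_{t;e}$ by $\widehat\Theta_{t';e}$ removes at least one change. It creates no new change and no new nonzero entry. By optimality, the replacement must be infeasible.

In case (a), the feasible interval is centered at zero, so the replacement is feasible. This is a contradiction.

In case (b), infeasibility gives $\lambda_t<|G_{t;e}|+\rho/2<3\rho$ for every $t$. At the position found in (b), we then have $|\widehat\Theta_{t;ij}|>2\rho$ although $\Theta_{t;ij}=0$. This contradicts both alternatives.

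*The static model.* Take the direct sum of the chain blocks used at all times above, together with one active marker. Its dimension is at most $Cn_{J_1}^2\log d\le d$. Pad it with an identity matrix.

Different blocks have independent samples, so the good event and cases (a) and (b) are obtained exactly as before. Under either alternative, the estimated marker entry is nonzero, and replacing it by zero lowers the objective. The same contradictions follow. $\square$

### A.5 Proof of Theorem 2

**Lemma 4.** *Let $\Sigma=I_d$ and $N\ge Cd$. With probability at least $1-e^{-d}$, we have $\|\mathrm{ST}_\nu(\widehat\Sigma)-I\|_2\le1/2$ for all $\nu\ge0$.*

*Proof.* Write $\widehat\Sigma=X^\top X/N$, where $X$ is an $N\times d$ standard Gaussian matrix. We use three standard facts [5, 16].

- An $\ell$-Lipschitz function of $X$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2\ell^2)}$.
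- For $N\ge d$, the convex set $\mathcal K=\{X:\|X\|_2\le3\sqrt N\}$ has probability at least $1-2e^{-N/2}$.
- There is a set of at most $9^d$ unit vectors $v$ such that $\|W\|_2\le2\max_v|v^\top Wv|$ for every symmetric $W$.

Fix $\nu$ and a unit vector $v$, and let $f(X)=\sum_{i\ne j}v_iv_j\,\mathrm{ST}_\nu(\widehat\Sigma)_{ij}$. On $\mathcal K$, the map $X\mapsto X^\top X/N$ is $6/\sqrt N$-Lipschitz in the Frobenius norm. Since $\|vv^\top\|_F=1$, so is $f$.

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. It is $1$-Lipschitz and commutes with sign changes of columns. Changing the sign of column $i$ negates the $(i,j)$ term of $f\circ\Pi$, so $f\circ\Pi$ has mean zero. Thus $|f(\Pi X)|\le1/8$ except with probability $2e^{-N/4608}$.

Take a union bound over the net and over $\nu\in\{0,\frac1{8d},\dots,\frac18\}$. Also require $X\in\mathcal K$ and, by Lemma 1, $\|\widehat\Sigma-I\|_{\max}\le1/8$. For $N\ge Cd$, the total failure probability is at most $e^{-d}$.

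On this event, the off-diagonal part of $\mathrm{ST}_\nu(\widehat\Sigma)$ has norm at most $1/4$ on the grid, and hence at most $3/8$ for all $\nu\le1/8$. It vanishes for larger $\nu$. The diagonal contributes at most $1/8$. $\square$

*The instance.* Take the time-varying instance of A.4 with $q=0$ and $s=d$, but keep both markers inactive. Append one last time at which one marker is active. Since $n_{J_1}\asymp d$, there is an absolute constant $D\ge50$ with $6/n_{J_1}\le D/d\le D/\sqrt N$.

*Large thresholds.* On the event (12), the last matrix $S_T$ is diagonal for all $\nu>\bar\nu$. Hence $\mathcal E(\nu)\ge\rho$.

*Intermediate thresholds.* For each $J$, apply Lemma 2 to the full $d\times d$ matrices and the interval $\mathcal I_J\cap[D/\sqrt N,\infty)$. Lemma 4 gives $\pi_0\ge3/4$. The bound (13) gives $\pi_H\le1/4$, because positive definiteness passes to principal submatrices. Therefore $\mathcal E(\nu)\ge1/400$ for all $\nu\in[D/\sqrt N,\bar\nu]$.

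*Small thresholds.* Let $\nu\le D/\sqrt N$. At time $0$ we have $\Theta_0=I$. Put $W=S_0-I$. By Lemma 4 and the identity $(1+x)^{-1}=1-x+x^2/(1+x)$,

$$\mathcal E(\nu)\ge\frac{\mathrm{tr}(S_0^{-1})-d}{d}\ge\frac{2\|W\|_F^2}{3d}-\frac{\mathrm{tr}\,W}{d}.$$

The last term does not depend on $\nu$, and it is an average of $Nd$ independent centered $\chi_1^2$ variables. By Lemma 1, its magnitude is at most $8\sqrt{\log d/(Nd)}$ with probability at least $1-2d^{-8}$. This is $o(d/N)$, because $N\le d^2$.

Condition on the samples of variable $i$, and suppose that $\widehat\Sigma_{0;ii}\ge1/4$, as holds under (12). The entries $\widehat\Sigma_{0;ij}$, $j\ne i$, are then independent centered Gaussians with variance at least $1/(4N)$. Each exceeds $2D/\sqrt N$ in magnitude with probability at least an absolute constant $p>0$.

By Hoeffding's inequality, every row has at least $p(d-1)/2$ such entries, except with probability $de^{-p^2(d-1)/2}$. Each of them contributes at least $D^2/N$ to $\|W\|_F^2$, for all $\nu\le D/\sqrt N$ at once. So $\|W\|_F^2\ge cd^2/N$, and $\mathcal E(\nu)\ge cd/N$.

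*Upper bound.* For fixed $v\ne0$, the ratio $N\,v^\top\Theta_tv/v^\top\widehat\Sigma_t^{-1}v$ has the $\chi^2_{N-d+1}$ distribution [14, Theorem 3.2.12]. By Lemma 1,

$$\Big|\frac{v^\top\widehat\Sigma_t^{-1}v}{v^\top\Theta_tv}-1\Big|\le C\Big(\frac dN+\sqrt{\frac{\log d}N}\Big)$$

except with probability $2d^{-8}$. Apply this to all $t$ and all nonzero $v=e_i\pm e_j$, and use polarization.

For large $d$, the failure probabilities in this proof sum to at most $d^{-2}$. $\square$

### A.6 Proof of Theorem 3

Keep the constants of A.4. Fix a smooth function $g:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Let $\Theta(x)$ be the direct sum of the matrices $\Theta[g(x)]$ for $J=J_0,\dots,J_1$, one active marker, and an identity matrix. These blocks fit because $\sum_Jm_J\le6Ln_{J_1}$. Proposition 1 gives regularity, (2) and the derivative bounds.

The weights satisfy $\omega_u\le1/N$, so Lemma 1 applies. This also gives $N\le T/5+1$, so $T$ is large. Put $t_0=\lceil T/10\rceil$ and $t_1=\lfloor9T/10\rfloor$. All samples used at time $t_0$ have $g=0$, and all samples used at time $t_1$ have $g=1$.

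Consider the following three events.

1. $\|\widehat\Sigma_t^w-\mathbb E\widehat\Sigma_t^w\|_{\max}\le\nu_N$ for $t_0\le t\le t_1$.
2. Every coordinate of every sample has square at most $16\log d$.
3. At time $t_1$, for every $J$, the average error in Proposition 2 is at most $\nu_N/12$.

By Lemma 1 and the Gaussian tail bound, they fail with probabilities at most $2d^{-2}$, $4d^{-3}$ and $2d^{-1/18}\log d$. For large $d$, the sum is at most $d^{-1/20}$. Assume that all three hold.

By the first event, the thresholded matrices are block diagonal for $\nu\ge\nu_N$. If $\nu>\bar\nu$, the marker gives an error of at least $\rho$. Otherwise, choose $J$ with $\nu\in\mathcal I_J$. Let $m=m_J$, and let $S_t^J$ be the block of the $J$-th chain in $\mathrm{ST}_\nu(\widehat\Sigma_t^w)$.

At time $t_0$, this block is diagonal and positive definite. At time $t_1$, it is not positive definite, by Proposition 2. So there is a time $t$ at which $S_t^J$ is positive definite and $S_{t+1}^J$ is not.

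Thresholding is a contraction in the Frobenius norm. The second event and (7) give

$$\|S_{t+1}^J-S_t^J\|_2\le16m\log d\sum_u|\omega_u-\omega_{u-1}|=\frac{m\nu_N^2}4\le\frac{K^2}{4m}.$$

By Weyl's inequality, $0<\lambda_{\min}(S_t^J)\le K^2/(4m)$. So the inverse of this block has spectral norm at least $4m/K^2$, whereas the true block has norm at most $14$. The entrywise error is therefore at least

$$\frac1m\Big(\frac{4m}{K^2}-14\Big)\ge\frac2{K^2},$$

since $m\ge n_{J_0}\ge7K^2$. $\square$

### A.7 Proof of Theorem 4

The next lemma requires no bound on the spectral norm of the perturbation.

**Lemma 5.** *Let $\Theta=\Sigma^{-1}$ and $S=\Sigma+E$ be symmetric, with $\|\Theta\|_\infty\le\kappa_1$. Let $\delta=\max_j\|Ee_j\|_2$ and $\eta=1/(2\kappa_1)$. Then*

$$\|S^\dagger-\Theta\|_{\max}\le\kappa_1^2\|E\|_{\max}+8\kappa_1^3\delta^2.$$

*Proof.* Let $P$ be the spectral projector of $S$ for the interval $(-\eta,\eta)$, and put $\mu=\max_j\|Pe_j\|_2$. From $I=(S-E)\Theta$, we get

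$$P=(PS)P\Theta-PE\Theta.$$

Each column of $\Theta$ has $\ell_1$ norm at most $\kappa_1$, and $\|PS\|_2\le\eta$. So $\mu\le\eta\kappa_1\mu+\kappa_1\delta$, that is, $\mu\le2\kappa_1\delta$.

Write $G=S^\dagger$. Then $\|G\|_2\le2\kappa_1$ and $GS=I-P$. Hence $G=(I-P)\Theta-GE\Theta$. Substituting the transpose of this identity into its right-hand side gives

$$G-\Theta=-\Theta E\Theta-P\Theta+\Theta PE\Theta+\Theta EGE\Theta.$$

By the Cauchy–Schwarz inequality,

$$\|P\|_{\max}\le\mu^2,\qquad\|PE\|_{\max}\le\mu\delta,\qquad\|EGE\|_{\max}\le2\kappa_1\delta^2.$$

The four terms are therefore bounded entrywise by $\kappa_1^2\|E\|_{\max}$, $4\kappa_1^3\delta^2$, $2\kappa_1^3\delta^2$ and $2\kappa_1^3\delta^2$. $\square$

*Estimation error.* All variances are at most $\kappa$. Applying Lemma 1 to the standardized variables gives $\|\widehat\Sigma_t-\Sigma_t\|_{\max}\le\nu$ for all $t$, with probability at least $1-2d^{-6}$. Fix $t$ and drop it from the notation. We have $\|\Theta\|_\infty\le\kappa_1:=\kappa\sqrt{\Delta+1}$.

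Following the polynomial approximation idea of [6], expand

$$\Sigma=\kappa^{-1}\sum_{l\ge0}(I-\Theta/\kappa)^l,\qquad\|I-\Theta/\kappa\|_2\le1-\kappa^{-2}.$$

Let $r=\lfloor\log_{\Delta+1}(1/\nu)\rfloor$. For $l\le r$, column $j$ of the $l$-th term is supported on the graph ball of radius $r$ around $j$. This ball has at most $(\Delta+1)^r\le1/\nu$ vertices. Outside it, column $j$ of $\Sigma$ has Euclidean norm at most $\kappa(1-\kappa^{-2})^{r+1}$.

Use the first bound in (9) inside the ball and the second bound outside it. This gives

$$\delta^2\le4\nu+\kappa^2e^{-2(r+1)/\kappa^2}\le(4+\kappa^2)\nu^\theta.$$

Lemma 5 now yields the first claim.

*Sparsistency.* Theorem 1 of [7] applies to any backward mapping. With $\lambda_t=\lambda$, it assumes that the mapping has entrywise error below $\lambda$ at all times, and that all nonzero entries of $\Theta_t$ and $\Theta_t-\Theta_{t-1}$ have magnitude at least $4\lambda$. It concludes that every optimal solution recovers the supports of these matrices.

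Take $\lambda=C_2\nu^\theta$. The condition $4\lambda\le\beta$ holds once $N\ge C(\Delta,\kappa,\beta)\log(d(T+1))$, which proves the second claim. $\square$
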